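# On the worst-case quality of optimal job splitting for identical parallel machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

A combinatorial lower bound for a scheduling problem can often be strengthened by splitting each job into pieces and dividing its weight among them. We ask how much this can achieve for total weighted completion time on $m\ge 2$ identical machines without release dates, when the bound of Eastman, Even and Isaacs is applied to the pieces. We show that the best such bound equals the value of a linear program (LP) with one variable per job and infinitely many constraints. The optimal schedule costs at most $8-\sqrt{48-1/m^2}<1.09$ times this value. Together with an example, this places the worst-case ratio within $1/(7m^2)$ of $8-4\sqrt3\approx1.0718$.

Both estimates also hold for the preemptive time-indexed LP in which each job runs at rate at most one. The upper estimate extends to the nonpreemptive time-indexed LP and the set-partitioning LP, for which the best previous guarantee was $(1+\sqrt2)/2\approx1.207$.

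*Keywords:* Job splitting; LP relaxations; Worst-case analysis; Parallel machine scheduling

## 1. Introduction

The lower bounds used in exact scheduling algorithms usually come from a combinatorial simplification of the instance or from a linear program. Uma, Wein and Williamson [12] showed that several bounds of the first kind coincide with bounds of the second kind, and drew worst-case guarantees from these equivalences. Their work concerns particular rules for splitting jobs into pieces. In this paper we study the strength of the best possible splitting on parallel machines.

The problem is $P||\sum w_jC_j$. There are $m\ge2$ identical machines and $n$ jobs, all available at time 0. Job $j$ has a positive integer processing time $p_j$ and a positive weight $w_j$, and must run on one machine without interruption. We write $C_j$ for its completion time and $OPT$ for the minimum of $\sum_j w_jC_j$. The *worst-case ratio* of a lower bound $LB$ is the supremum of $OPT/LB$ over all instances with $m$ machines.

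### 1.1. Discussion of earlier work

The classical lower bound for this problem is the EEI bound of Eastman, Even and Isaacs [6]. Webster [13] strengthened it by job splitting, a method that Belouadah, Posner and Potts [2] developed for one machine with release dates. The idea of optimizing over all divisions of a job's cost among its pieces appears in work of Pan and Shi [9] on a single-machine transportation bound.

Uma et al. [12] identified the EEI bound with the value of an LP. They also carried over to Webster's bounds the guarantee of $3/2$ that Schulz and Skutella [10] had obtained for a time-indexed relaxation. That guarantee needs $C_j\ge p_j$ to be enforced: for a single job with $p_1=w_1=1$, the EEI bound alone is only $(m+1)/(2m)$.

Stronger relaxations have better guarantees. Chan, Muriel and Simchi-Levi [4] proved the ratio $(1+\sqrt2)/2$ for the nonpreemptive time-indexed LP and the set-partitioning LP, using the analysis of list scheduling by Kawaguchi and Kyan [8]. Recently, von Aspern, Schulz and Vairo [1] obtained the same guarantee for an LP in completion times which, like ours, treats long jobs more carefully than the EEI bound does. The ratio of their LP is at least $9/8$. They also survey semidefinite and convex relaxations with guarantee $(1+\sqrt2)/2$. The problem has an approximation scheme [11], but to our knowledge no smaller guarantee was known for any of these relaxations.

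### 1.2. Discussion of results

Let $LB^{split}$ be the best bound obtained by splitting the jobs, applying the EEI bound to the pieces, and adding the cost of breaking the jobs. We show that it is the value of a linear program (Theorem 3.1). Our main result, Theorem 3.3, is that
$$OPT\le\Big(8-\sqrt{48-1/m^2}\Big)\,LB^{split}.$$
The factor is below $1.09$ for every $m\ge2$, and the time-indexed and set-partitioning LPs inherit it. An example shows that no choice of splitting can guarantee a factor below $8-4\sqrt3-1/(7m^2)$ (Theorem 3.7). The worst-case ratio therefore tends to exactly $8-4\sqrt3$ as $m$ grows. We do not determine it exactly for fixed $m$.

To prove the upper bound, we cut the time axis into segments at times where an optimal LP solution is tight. In each segment, all pieces but at most one touch an endpoint. A random matching pairs the pieces at the left end with those at the right end, in such a way that the errors of different segments are only weakly correlated.

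Section 2 describes the LP relaxations. Section 3.1 proves the equivalence, Section 3.2 proves the upper bound, and Section 3.3 gives the example.

## 2. Background

Schedule all jobs on a single machine by Smith's rule, that is, in nonincreasing order of $w_j/p_j$. Let $\mu_j$ be the midpoint of job $j$ in this schedule. The EEI bound is
$$LB^{EEI}=\sum_j w_j\Big(\frac{\mu_j}{m}+\frac{p_j}{2}\Big).\tag{1}$$
Job splitting is described in Section 3.1.

### 2.1. LP-relaxations

We use the following result of Uma et al. [12, Theorem 3.5]: $LB^{EEI}$ is the minimum of $\sum_j w_j(M_j+p_j/2)$ subject to
$$\sum_{j\in J}p_jM_j\ge\frac1{2m}\Big(\sum_{j\in J}p_j\Big)^2\qquad\text{for every set $J$ of jobs.}\tag{2}$$

The next two programs are the parallel-machine forms of the relaxations of Dyer and Wolsey [5]. The index $t$ ranges over $1,\dots,\sum_jp_j$.

**The $y_{jt}$-LP:**
$$\text{minimize }\sum_jw_j\Big(\frac{p_j}2+\frac1{p_j}\sum_t\big(t-\tfrac12\big)y_{jt}\Big)$$
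$$\text{subject to }\quad\sum_ty_{jt}=p_j,\qquad\sum_jy_{jt}\le m,\qquad0\le y_{jt}\le1 .$$

**The $x_{jt}$-LP:**
$$\text{minimize }\sum_{j,t}w_j\,t\,x_{jt}$$
$$\text{subject to }\quad\sum_tx_{jt}=1,\qquad\sum_j\sum_{s=t}^{t+p_j-1}x_{js}\le m,\qquad x_{jt}\ge0,$$
where $x_{jt}=0$ if $t<p_j$ or $t$ is beyond the horizon.

Call their values $LB^y$ and $LB^x$. Setting $y_{jt}=\sum_{s=t}^{t+p_j-1}x_{js}$ preserves feasibility and cost, so $LB^y\le LB^x$.

The *set-partitioning LP* chooses nonnegative multiples of single-machine schedules without idle time. The multiples sum to at most $m$ and cover each job exactly once. Every such solution gives a solution of the $x_{jt}$-LP with the same cost, so its value lies between $LB^x$ and $OPT$.

Our last relaxation has a start time $S_j\ge0$ for each job. It imposes (2) on arbitrary initial parts of the jobs.

**The LP $(Q)$:**
$$\text{minimize }\sum_jw_j(S_j+p_j)$$
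$$\text{subject to }\quad\sum_jq_j\Big(S_j+\frac{q_j}2\Big)\ge\frac1{2m}\Big(\sum_jq_j\Big)^2\qquad\text{for all }q\in\prod_j[0,p_j].\tag{3}$$
We denote its value by $LB^Q$.

## 3. Analytical evaluation of the job-splitting bound

### 3.1. Job splitting and linear programming

A *splitting* replaces each job $j$ by a finite sequence of pieces. Their lengths $p_j^i\ge0$ sum to $p_j$, and their weights $w_j^i\ge0$ sum to $w_j$. If the pieces run consecutively and complete at times $C_j^i$, then, as observed in [2],
$$w_jC_j=\sum_iw_j^iC_j^i+CBRK_j,\qquad\text{where}\quad CBRK_j=\sum_iw_j^i\sum_{h>i}p_j^h.\tag{4}$$

The *value* of a splitting is the EEI bound of the pieces, regarded as independent jobs, plus $\sum_jCBRK_j$. Let $LB^{split}$ be the supremum of these values. Pieces of length zero come first in Smith's order and contribute nothing to (1). They are limits of short pieces, so allowing them does not change the supremum.

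**Theorem 3.1.** *For every instance of $P||\sum w_jC_j$ we have $LB^{split}=LB^Q\le LB^y$, and some splitting has value $LB^{split}$.*

Before the proof we describe the optimal solutions of $(Q)$. Given $S\ge0$, call $[S_j,S_j+p_j]$ the *interval* of job $j$. Let $N(t)$ be the number of intervals that contain $t$. It may exceed $m$ even when $S$ is feasible. Let
$$q_j(\tau)=\min\{p_j,\max\{0,\tau-S_j\}\}$$
be the length of the part of the interval of $j$ that lies before $\tau$.

For $q\in\prod_j[0,p_j]$ and $\tau\ge0$, consider the expression
$$\frac{m\tau^2}2-\sum_jq_j\Big(\tau-S_j-\frac{q_j}2\Big).$$
Its minimum over $\tau$ is attained at $\tau=\sum_jq_j/m$ and equals the slack in (3). Its minimum over $q$ is attained only at $q=q(\tau)$, and we call this minimum $G(\tau)$. Thus $S$ is feasible exactly when $G\ge0$ on $[0,\infty)$. The function $G$ is continuously differentiable and piecewise quadratic, with
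$$G'(\tau)=m\tau-\sum_jq_j(\tau),\qquad G''(\tau)=m-N(\tau),$$
where the second formula holds away from the endpoints of the intervals.

For feasible $S$, call $\tau$ *tight* if $G(\tau)=0$. Time 0 is tight, and $G'(0)=0$. Every other tight time is an interior minimum of $G$. Hence $G'$ vanishes at every tight time $\tau$, which gives
$$\sum_jq_j(\tau)=m\tau,\qquad\sum_jq_j(\tau)\Big(S_j+\frac{q_j(\tau)}2\Big)=\frac{m\tau^2}2.\tag{5}$$
Since $G\ge0$, we also have $N\le m$ immediately before and immediately after a tight time.

**Lemma 3.2.** *The program $(Q)$ has an optimal solution $S$. For this solution there are tight times $0=\tau_0<\tau_1<\dots<\tau_K$ and numbers $\nu_k\ge0$ and $\sigma_j\ge0$ such that, for every job $j$,*
$$w_j=\sigma_j+\sum_{k=1}^K\nu_k\,q_j(\tau_k),\qquad\sigma_jS_j=0.\tag{6}$$
*The times $\tau_k$ can be chosen to include every interval endpoint that is tight.*

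**Proof.** The feasible set is closed and nonempty. Since $w>0$ and $S\ge0$, an optimal solution $S$ exists.

Divide each constraint (3) with $q\ne0$ by $\sum_jq_j$. It then reads $a\cdot S\ge b$, with $a$ in the unit simplex. The closure of the set of these pairs $(a,b)$ is compact. The additional limit points arise as $q\to0$ and are the pairs $(a,0)$, which together express $S\ge0$.

The vectors $a$ of the constraints active at $S$ form a compact subset of the simplex, so they generate a closed convex cone. Suppose that $w$ is outside this cone. Then some $d$ has $w\cdot d<0$ and $a\cdot d\ge0$ for all active $a$. After adding a small multiple of the all-ones vector to $d$, we may assume that $a\cdot d>0$ for all active $a$. By compactness, $S+\varepsilon d$ is feasible for small $\varepsilon>0$, which contradicts optimality.

So $w$ is a finite nonnegative combination of active vectors. An active limit pair $(a,0)$ is supported on jobs with $S_j=0$, and these pairs supply $\sigma$. If (3) is active for some $q\ne0$, then $\tau=\sum_jq_j/m$ is tight and $q=q(\tau)$. This gives (6). Further tight times can be added with multiplier zero. □

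We call $[\tau_{k-1},\tau_k]$ *segment $k$*, and put
$$\ell_k=\tau_k-\tau_{k-1},\qquad q_{jk}=q_j(\tau_k)-q_j(\tau_{k-1}),\qquad\gamma_k=\nu_k+\dots+\nu_K .$$
Then (6) becomes $w_j=\sigma_j+\sum_k\gamma_kq_{jk}$. If $q_{jk}>0$, the part of the interval of $j$ inside segment $k$ is a *piece* of that segment, and $M_{jk}$ denotes its midpoint. Subtracting (5) at consecutive times gives
$$\sum_jq_{jk}=m\ell_k,\qquad\sum_jq_{jk}M_{jk}=m\ell_k\,\frac{\tau_{k-1}+\tau_k}2.\tag{7}$$

**Proof of Theorem 3.1.** Take any splitting and any feasible $S$, and lay the pieces of each job consecutively in its interval. Suppose that a set of pieces contains total length $q_j$ from job $j$. The sum of length times midpoint over these pieces of $j$ is at least $q_j(S_j+q_j/2)$. By (3), the midpoints of the pieces therefore satisfy (2). They are also nonnegative, so the EEI bound of the pieces is at most $\sum_{j,i}w_j^iC_j^i$. Now (4) gives $LB^{split}\le LB^Q$.

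For the converse, take $S$ from Lemma 3.2. Split job $j$ into the following pieces, in this order:

- a piece of length 0 and weight $\sigma_j$;
- its piece in each segment $k$, with weight $\gamma_kq_{jk}$;
- its part after $\tau_K$, with weight 0.

Since $\gamma_k$ is nonincreasing in $k$, Smith's rule can take the segments in order. The pieces of segment $k$ then fill $[m\tau_{k-1},m\tau_k]$ on the single machine. Their contribution to (1) is
$$\gamma_k\Big(m\ell_k\frac{\tau_{k-1}+\tau_k}2+\frac12\sum_jq_{jk}^2\Big)=\sum_j\gamma_kq_{jk}\Big(M_{jk}+\frac{q_{jk}}2\Big),$$
by (7). This is their weighted completion time under $S$. The other pieces contribute zero both to (1) and to the weighted completion time, because $\sigma_jS_j=0$. By (4), the splitting has value $LB^Q$.

Finally, take a solution of the $y_{jt}$-LP and process job $j$ at rate $y_{jt}$ during $[t-1,t]$. Let $t_j(s)$ be the first time at which $s$ units of $j$ are done. The rate is at most one, so $t_j(s)-s$ is nonnegative and nondecreasing. Let $S_j$ be its average over $[0,p_j]$. The cost of the solution is then $\sum_jw_j(S_j+p_j)$, and
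$$\sum_jq_j\Big(S_j+\frac{q_j}2\Big)\ge\sum_j\int_0^{q_j}t_j(s)\,ds\ge\frac1{2m}\Big(\sum_jq_j\Big)^2 .$$
The first inequality holds because $t_j(s)-s$ is nondecreasing. The second holds because at most $mt$ units are processed by time $t$. Hence $LB^Q\le LB^y$. □

The function $G$ has at most $2n+1$ quadratic parts, so a violated constraint (3) can be found in polynomial time. The ellipsoid method [7] therefore computes $LB^{split}$ within $\varepsilon$, in time polynomial in the input size and $\log(1/\varepsilon)$.

### 3.2. An upper bound on the worst-case ratio

Put
$$\kappa=7-\sqrt{48-1/m^2},\qquad\text{so that}\qquad(1+\kappa)^2=16\kappa-\frac1{m^2}.\tag{8}$$

**Theorem 3.3.** *For every instance of $P||\sum w_jC_j$ on $m\ge2$ machines, $OPT\le(1+\kappa)\,LB^{split}$.*

The proof uses two lemmas. The first concerns matchings only.

**Lemma 3.4.** *Let $r\ge1$, and let $a_1,\dots,a_r,b_1,\dots,b_r\in[0,1]$ have total sum $r$. Put*
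$$A=\sum_ia_i(1-a_i),\qquad B=\sum_hb_h(1-b_h).$$
*Define the excess of a pair $(i,h)$ as $\delta=a_i+b_h-1$. There are a number $\Gamma\ge4AB/r$ and a random perfect matching between the $a_i$ and the $b_h$ such that*
$$E\sum_{\text{pairs}}\delta^2=A+B-2\Gamma,\qquad\sum_if_i^2\le B-\Gamma,\qquad\sum_hg_h^2\le A-\Gamma .$$
*Here $f_i$ is the expected excess of the pair containing $a_i$, and $g_h$ is that of the pair containing $b_h$.*

**Proof.** Let $\alpha=\sum_ia_i$ and $\beta=\sum_hb_h$, so that $\alpha+\beta=r$. If $\alpha\beta=0$, one list consists of zeros and the other of ones. Any matching then works, with $\Gamma=0$.

Otherwise, put
$$X_{ih}=\frac{(1-a_i)\,b_h}{\beta}+\frac{a_i\,(1-b_h)}{\alpha}.$$
Since $\sum_i(1-a_i)=\beta$ and $\sum_h(1-b_h)=\alpha$, this matrix is doubly stochastic. By Birkhoff's theorem [3], some random perfect matching contains each pair $(i,h)$ with probability $X_{ih}$.

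Let $V=\alpha\beta/r$ and $\Gamma=AB/V$. As $V\le r/4$, we have $\Gamma\ge4AB/r$. From $\sum_ia_i^2=\alpha-A$ and $\sum_hb_h^2=\beta-B$ we get
$$\sum_i\Big(a_i-\frac\alpha r\Big)^2=V-A,\qquad\sum_h\Big(b_h-\frac\beta r\Big)^2=V-B .$$
In particular, $A\le V$ and $B\le V$. Next,
$$f_i=a_i-1+(1-a_i)\frac{\beta-B}{\beta}+a_i\frac B\alpha=\frac BV\Big(a_i-\frac\alpha r\Big),$$
and in the same way $g_h=(A/V)(b_h-\beta/r)$. Therefore
$$\sum_if_i^2=\frac{B^2}{V^2}(V-A)\le\frac BV(V-A)=B-\Gamma,$$
and symmetrically $\sum_hg_h^2\le A-\Gamma$.

The excesses in a perfect matching sum to zero, so $\sum\delta^2=\sum(a_i+b_h)\delta$. Taking expectations,
$$E\sum\delta^2=\sum_ia_if_i+\sum_hb_hg_h=\frac BV(V-A)+\frac AV(V-B)=A+B-2\Gamma.\qquad\square$$

We now fix $S$ and the segments as in Lemma 3.2. We may assume that the ratios $w_j/p_j$ are distinct. This can be arranged by raising each weight by a factor of at most $1+\varepsilon$, which changes $OPT$ and $LB^Q$ by at most that factor.

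We classify each piece by the endpoints of its segment that it contains. A *full* piece contains both, a *left* or *right* piece contains only that endpoint, and an *inner* piece contains neither. For a given segment, let $r$ be $m$ minus the number of full pieces. We need three facts.

(i) *There are at most $r$ left pieces and at most $r$ right pieces.* This holds because $N\le m$ next to a tight time.

(ii) *There is at most one inner piece.* An inner piece of segment $k$ is a whole job $j$ with $S_j>0$. Then $\sigma_j=0$, so $w_j/p_j=\gamma_k$, and only one job can have this ratio.

(iii) *If there is an inner piece, then there are at most $r-1$ left pieces and at most $r-1$ right pieces.* Suppose that $N=m$ immediately after $\tau_{k-1}$. Then $G$ vanishes from $\tau_{k-1}$ up to the next interval endpoint, which is therefore tight. Because of the inner piece, that endpoint is smaller than $\tau_k$. This is impossible, since all tight endpoints are among $\tau_0,\dots,\tau_K$. The argument at $\tau_k$ is symmetric.

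Add empty left and right pieces until there are exactly $r$ of each. A *layout* of the segment arranges all its pieces in $m$ rows. A row is either a full piece, or a left piece followed by a right piece, possibly with the inner piece between them. The *excess* $\delta$ of a row is its length minus the length of the segment. By (7), the excesses in a layout sum to zero.

The full and left pieces are the $m$ *entrances* of the segment. The full and right pieces are its $m$ *exits*. Each row has one entrance and one exit. For a random layout, let $f\in\mathbb R^m$ give the expected excess of the row of each entrance, and let $g\in\mathbb R^m$ do the same for the exits.

**Lemma 3.5.** *Each segment $k$ has a random layout with*
$$E\sum_{\text{rows}}\delta^2\le\kappa\Big(m\ell_k^2+\sum_jq_{jk}^2\Big),\qquad\|f\|^2\le\kappa m\ell_k^2,\qquad\|g\|^2\le\kappa m\ell_k^2 .$$

**Proof.** Shift and scale the segment to $[0,1]$. If $r=0$, every excess is zero, so assume that $r\ge1$. Put
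$$U=\sum_jq_{jk}(1-q_{jk})=m-\sum_jq_{jk}^2 .$$

Suppose that there is an inner piece $[s,s+p]$. By (iii), we can fix an empty left piece and an empty right piece. With probability $s/(1-p)$, move the inner piece to $[1-p,1]$ and attach it to the fixed empty right piece. Otherwise, move it to $[0,p]$ and attach it to the fixed empty left piece. Its expected midpoint is unchanged.

With or without an inner piece, we now have $r$ left lengths $a_i$ and $r$ right lengths $b_h$. By (7), their total is $r$. Matching them by Lemma 3.4 gives a layout. The quantities $A$, $B$ and $\Gamma$ depend on the side chosen for the inner piece, but $A+B=U$ in either case.

By (7), the sum over the pieces of length times $(\text{midpoint}-\frac12)$ is zero before the move. It is therefore zero in expectation after the move. In this sum, a left piece contributes $-a_i(1-a_i)/2$, a right piece contributes $b_h(1-b_h)/2$, and a full piece contributes nothing. Hence
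$$EA=EB=U/2 .$$
Moreover, $A$ is constant or takes two values that differ by $p(1-p)\le1/4$. Its variance is thus at most $1/64$, and
$$E[4AB]=U^2-4\operatorname{Var}A\ge U^2-\frac1{16}.$$

Since $\Gamma\ge4AB/r\ge4AB/m$, we obtain
$$E\sum\delta^2=U-2E\Gamma\le U-\frac{2U^2}m+\frac1{8m}\le\kappa(2m-U).$$
The last step holds because, by (8), the difference between its two sides is $2m\big(U/m-(1+\kappa)/4\big)^2$. As $2m-U=m+\sum_jq_{jk}^2$, this is the first claim.

By convexity of the squared norm and Lemma 3.4,
$$\|f\|^2\le E[B-\Gamma]=\tfrac12\,E\sum\delta^2\le\kappa m .$$
The same argument, with $A$ in place of $B$, applies to $g$. □

**Proof of Theorem 3.3.** If $K=0$, then (6) gives $S=0$. Since $N\le m$ immediately after time 0, we have $n\le m$ and $OPT=LB^Q$. So assume that $K\ge1$. By (6), every job then has $S_j<\tau_K$.

*The schedule.* Let $1\le k<K$. A job with $S_j<\tau_k<S_j+p_j$ supplies an exit of segment $k$ and an entrance of segment $k+1$. Link these two pieces, and extend the links arbitrarily to a fixed bijection from the exits of segment $k$ to the entrances of segment $k+1$.

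Draw the layouts of Lemma 3.5 independently for the $K$ segments. The links join the rows into $m$ sequences. Run each sequence on its own machine, from time 0 and without idle time. A job whose interval extends beyond $\tau_K$ supplies an exit of segment $K$, and we append its remaining part there.

The pieces of each job run consecutively on one machine, so this is a nonpreemptive schedule. Let $S_j'$ be the start time of job $j$ in it. A job with $S_j=0$ supplies an entrance of segment 1, so it has $S'_j=0$.

*Its cost.* Let $\delta_i^h$ be the excess of the row of segment $h$ that runs on machine $i$. Put $D_i^k=\sum_{h\le k}\delta_i^h$, and note that $\sum_iD_i^k=0$. The pieces of the first $k$ segments fill $[0,\tau_k+D_i^k]$ on machine $i$. They consist of the first $q_j(\tau_k)$ units of each job $j$. Thus
$$\sum_jq_j(\tau_k)\Big(S'_j+\frac{q_j(\tau_k)}2\Big)=\frac12\sum_i(\tau_k+D_i^k)^2=\frac{m\tau_k^2}2+\frac12\sum_i(D_i^k)^2 .$$
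Subtract the second identity in (5), multiply by $\nu_k$, and sum over $k$. Since $\sigma_j(S'_j-S_j)=0$, equation (6) gives
$$\sum_jw_j(S'_j+p_j)-LB^Q=\frac12\sum_k\nu_k\sum_i(D_i^k)^2 .\tag{9}$$
From (5), (6) and $q_j(\tau_k)\le p_j$ we also have
$$LB^Q\ge\sum_k\nu_k\sum_jq_j(\tau_k)\big(S_j+q_j(\tau_k)\big)=\frac12\sum_k\nu_k\Big(m\tau_k^2+\sum_jq_j(\tau_k)^2\Big).\tag{10}$$

*The accumulated error.* Let $h<h'$, and condition on the layouts of the segments strictly between them. These layouts and the fixed links determine a bijection $\pi$ from the exits of segment $h$ to the entrances of segment $h'$. The layouts of $h$ and $h'$ remain independent and keep their distributions. The conditional expectation of $\sum_i\delta_i^h\delta_i^{h'}$ is therefore $\sum_eg_ef_{\pi(e)}$, where $g$ belongs to segment $h$ and $f$ to segment $h'$. By the Cauchy–Schwarz inequality and Lemma 3.5, this is at most $\kappa m\ell_h\ell_{h'}$.

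Lemma 3.5 also bounds the terms with $h=h'$. Altogether,
$$E\sum_i(D_i^k)^2\le\kappa\Big(m\Big(\sum_{h\le k}\ell_h\Big)^2+\sum_j\sum_{h\le k}q_{jh}^2\Big)\le\kappa\Big(m\tau_k^2+\sum_jq_j(\tau_k)^2\Big).$$
By (9) and (10), the expected cost of the schedule is at most $(1+\kappa)LB^Q$. Theorem 3.1 completes the proof. □

The comparisons in Section 2.1 and Theorem 3.1 now give the following.

**Corollary 3.6.** *For $P||\sum w_jC_j$ on $m\ge2$ machines, the $y_{jt}$-LP, the $x_{jt}$-LP and the set-partitioning LP of Section 2.1 each have worst-case ratio at most $8-\sqrt{48-1/m^2}<1.09$.*

### 3.3. A lower bound on the worst-case ratio

An elementary instance with identical jobs shows that little room is left in Theorem 3.3. Take $n$ jobs with $p_j=m$ and $w_j=1$, where $m\le n\le2m$. At most $m$ jobs can finish before time $2m$, so
$$OPT=m\cdot m+(n-m)\cdot2m=m(2n-m).$$
Setting $y_{jt}=m/n$ for $t=1,\dots,n$ gives a feasible solution of the $y_{jt}$-LP of cost $n(n+m)/2$. With $z=n/m$, Theorem 3.1 yields
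$$\frac{OPT}{LB^{split}}\ge\frac{OPT}{LB^y}\ge\frac{2(2z-1)}{z(z+1)} .$$

Put $c=8-4\sqrt3$ and $\theta=(1+\sqrt3)/2$. Since $c\theta^2=2$ and $2c\theta=4-c$,
$$\frac{2(2z-1)}{z(z+1)}=c-\frac{c\,(z-\theta)^2}{z(z+1)} .$$
Let $n$ be the integer nearest to $\theta m$. Then $m\le n\le 2m$ and $|z-\theta|\le1/(2m)$. The ratio is therefore at least $c-c/(8m^2)>c-1/(7m^2)$.

In the other direction,
$$1+\kappa-c=\frac{1/m^2}{\sqrt{48}+\sqrt{48-1/m^2}}<\frac1{13m^2}.$$
Together with Theorem 3.3 and Corollary 3.6, these estimates prove our last result.

**Theorem 3.7.** *For $P||\sum w_jC_j$ on $m\ge2$ machines, the worst-case ratios of $LB^{split}$ and of $LB^y$ both lie between*
$$8-4\sqrt3-\frac1{7m^2}\qquad\text{and}\qquad8-4\sqrt3+\frac1{13m^2}.$$
*In particular, both tend to $8-4\sqrt3$ as $m\to\infty$.*

The term $1/m^2$ in Theorem 3.3 comes only from the random choice of a side for the inner piece. We do not know whether it can be removed. The example does not apply to the $x_{jt}$-LP or the set-partitioning LP, whose worst-case ratios may be smaller.

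## References

[1] M. von Aspern, A.S. Schulz, E. Vairo, Via a new LP relaxation: stronger performance guarantees for WSEPT, and an LP-based proof of Kawaguchi & Kyan, arXiv:2611.30731, 2026.

[2] H. Belouadah, M.E. Posner, C.N. Potts, Scheduling with release dates on a single machine to minimize total weighted completion time, Discrete Appl. Math. 36 (1992) 213–231.

[3] G. Birkhoff, Tres observaciones sobre el álgebra lineal, Univ. Nac. Tucumán Rev. Ser. A 5 (1946) 147–151.

[4] L.M.A. Chan, A. Muriel, D. Simchi-Levi, Parallel machine scheduling, linear programming, and parameter list scheduling heuristics, Oper. Res. 46 (1998) 729–741.

[5] M.E. Dyer, L.A. Wolsey, Formulating the single machine sequencing problem with release dates as a mixed integer program, Discrete Appl. Math. 26 (1990) 255–270.

[6] W.L. Eastman, S. Even, I.M. Isaacs, Bounds for the optimal scheduling of $n$ jobs on $m$ processors, Management Sci. 11 (1964) 268–279.

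[7] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[8] T. Kawaguchi, S. Kyan, Worst case bound of an LRF schedule for the mean weighted flow-time problem, SIAM J. Comput. 15 (1986) 1119–1129.

[9] Y. Pan, L. Shi, On the equivalence of the max-min transportation lower bound and the time-indexed lower bound for single-machine scheduling problems, Math. Program. 110 (2007) 543–559.

[10] A.S. Schulz, M. Skutella, Scheduling unrelated machines by randomized rounding, SIAM J. Discrete Math. 15 (2002) 450–469.

[11] M. Skutella, G.J. Woeginger, A PTAS for minimizing the total weighted completion time on identical parallel machines, Math. Oper. Res. 25 (2000) 63–75.

[12] R.N. Uma, J. Wein, D.P. Williamson, On the relationship between combinatorial and LP-based lower bounds for NP-hard scheduling problems, Theoret. Comput. Sci. 361 (2006) 241–256.

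[13] S. Webster, New bounds for the identical parallel processor weighted flow time problem, Management Sci. 38 (1992) 124–136.
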